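# Quantifying the Calibration Cost of a Margin in Siamese Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEVER framework for Extreme Classification distills tail classifiers from a Siamese teacher trained with a pairwise logistic loss of margin $\Delta$. Its calibration theorem identifies the teacher's scores with log-odds of relevance, but is proved only for $\Delta=0$. This paper determines how much of that theorem survives a positive margin, under the same assumption that the expected loss is fully minimized. A score gap $D$ can correspond to a log-odds gap as small as $(1-\gamma(\Delta)+o(1))D$ as $D\to\infty$, and no smaller. The exponent satisfies
$$\gamma(\Delta)=\frac2\pi\arctan\frac\Delta\pi+\Theta\big(\Delta e^{-\pi^2/\Delta}\big)\quad(\Delta\to0),\qquad 1-\gamma(\Delta)\sim\frac{\log4}{\Delta}\quad(\Delta\to\infty).$$
The arctangent formula is correct to every order in $\Delta$, yet is exact for no positive margin. Even with the best Platt scaling for each label, the worst-case log-odds error on a score range $D$ is $(\gamma/8+o(1))D$. More generally, for every differentiable, strictly decreasing, Lipschitz convex pairwise loss, a worst-case error of $o(D)$ at a fixed temperature forces exact calibration.

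## 1 Introduction

Extreme Classification (XC) systems must learn many classifiers from very few positive examples. LEVER (Buvanesh et al., 2024) supplements the sampled labels with relevance probabilities from a teacher, building on the statistical view of distillation of Menon et al. (2021). Its Theorem 2 shows that a sufficiently accurate teacher improves a generalization bound. Its Theorem 3 is meant to supply that teacher. It states that fully minimizing the pairwise loss
$$\phi_\Delta(t)=\log(1+e^{\Delta-t}),\qquad t=\text{positive score}-\text{negative score},\tag{1}$$
gives scores equal to the log-odds of relevance, up to an offset.

The proof of that theorem omits the margin, and the omission matters. With two data points and $\Delta=0.3$, an optimal score gap of $2$ corresponds to a log-odds gap of about $1.77$. With two points the discrepancy never exceeds $\Delta$. One might therefore expect the theorem to hold up to a bounded error, or after a change of temperature.

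This paper shows that neither repair works. With many relevance levels, the discrepancy accumulates along the score axis at a rate that depends on the data distribution. A factorization identity expresses this rate through the phase of an explicit complex sum. Finding the worst distribution then becomes a problem of maximizing a mean phase.

The contributions are as follows: *1*. A version of the calibration theorem that holds for every margin (Sec. 3.2). *2*. Matching upper and lower bounds, including leading constants, for three forms of recalibration (Sec. 3.2). *3*. Sharp asymptotics of the distortion exponent at small and large margins, with explicit bounds in between (Secs. 3.3 and 4). *4*. A dichotomy between exact calibration and linear error for general Lipschitz pairwise losses (Sec. 3.4).

## 2 Related Work

### 2.1 Optimal Scorers for Pairwise Losses

For a single label, minimizing Eq. 1 is a bipartite ranking problem. Uematsu & Lee (2017) and Gao & Zhou (2015) give conditions under which convex pairwise losses recover the correct ordering, and show that the hinge loss can fail to do so. The closest results are those of Uematsu & Lee (2017) and Menon & Williamson (2014; 2016). They identify the optimal scorer as a scaled log-odds for a special class of losses, which includes the margin-free logistic loss. The loss $\phi_\Delta$ with $\Delta>0$ lies outside this class. To our knowledge, its worst-case departure from the log-odds has not been quantified before.

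### 2.2 Calibration and Margins

**Post-hoc calibration**: Platt (1999) fits a temperature and an offset to learned scores. Menon et al. (2012) instead apply isotonic regression to a ranker. Theorem 2 shows that the parametric approach has an approximation error even for a perfectly trained teacher. It does not restrict nonparametric methods that fit a separate link to each label.

**Margin-shifted losses**: Mohri & Zhong (2026) prove consistency bounds for margin-shifted surrogates in preference learning. Their target is the ordering of pairs, whereas distillation uses the values of the probabilities.

**Proof techniques**: The factorization below is in the style of the Wiener–Hopf method. The symmetrization in Eq. 10 is a standard Dirichlet-form argument. Examples are constructed with the matrix scaling theorem of Sinkhorn (1967).

## 3 Calibration of a Teacher Trained with a Margin

### 3.1 Preliminaries

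A *label* consists of finitely many points with masses $\mu_j>0$ summing to one, and relevance probabilities $p_j\in(0,1)$. Its base rate is $\bar p=\sum_j\mu_jp_j$. Write
$$\ell_j=\log\frac{p_j}{1-p_j},\qquad P_j=\frac{\mu_jp_j}{\bar p},\qquad Q_j=\frac{\mu_j(1-p_j)}{1-\bar p}.$$
Thus $\ell_j$ equals $\log(P_j/Q_j)$ plus a constant. Any positive probability vectors $P,Q$ and any base rate arise from some label. In particular, the examples below can be made arbitrarily rare.

The *teacher's scores* $s_j\in\mathbb R$ minimize $\sum_{j,m}P_jQ_m\phi_\Delta(s_j-s_m)$. For uniform masses and independently sampled labels, this is LEVER's expected objective up to a positive factor and an additive constant. Treating the scores as free variables expresses its assumption of full minimization. The minimizer is unique up to a common shift.

Let $\sigma(t)=1/(1+e^{-t})$ and $K(t)=-\phi_\Delta'(t)=\sigma(\Delta-t)$. By convexity, scores are optimal exactly when the matrix $M_{jm}=P_jQ_mK(s_j-s_m)$ has matching row and column sums:
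$$w_j:=\sum_mM_{jm}=\sum_mM_{mj}\qquad\text{for all }j.\tag{2}$$
We regard $w$ as a measure with an atom of weight $w_j$ at $s_j$. A *finite* measure will mean a nonzero positive measure with finitely many atoms. A *periodic* measure is a periodic repetition of a finite one. For either kind, put $a=\sinh(\Delta/2)$ and
$$\Phi_w(t)=\int\frac{dw(s)}{\cosh(t-s)-\mathrm ia},\qquad \theta_w=\arg\Phi_w\in[0,\arctan a],\qquad \rho_w=\frac1\pi\,\mathrm{sech}^2*\theta_w.\tag{3}$$
Angle brackets denote the mean over a period. The *distortion exponent* is
$$\gamma=\gamma(\Delta)=\frac2\pi\sup_{w\text{ periodic}}\langle\theta_w\rangle.\tag{4}$$

### 3.2 The Best Possible Calibration Guarantee

The first result describes the relation between scores and log-odds for every label. All proofs are in Appendix A.

**Theorem 1.** *Let $\Delta\ge0$. For every label there is a constant $c$ such that*
$$\ell_j=s_j+c-\int_0^{s_j}\rho_w(t)\,dt+\varepsilon_j,\qquad|\varepsilon_j|\le\Delta/2.\tag{5}$$
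*Conversely, any scores, any positive weights (up to a common factor) and any base rate are realized by some label.*

At $\Delta=0$ both corrections vanish, which recovers LEVER's statement. For $\Delta>0$ we have $\rho_w>0$, so the accumulated error is always in the direction of overconfidence. Its worst-case size is governed by $\gamma$.

**Theorem 2.** *Fix $\Delta>0$ and a base rate, and let $D\ge1$. Implied constants depend only on $\Delta$.*

*(a) Whenever $s_j-s_m=D$,*
$$(1-\gamma)D-O(\sqrt D)\le\ell_j-\ell_m\le D+\Delta.$$
*There are two labels with identical scores, ranging from $0$ to $D$, whose extreme points have log-odds gaps at most $(1-\gamma)D+O(1)$ and at least $D-O(1)$, respectively.*

*(b) Over labels with scores in $[0,D]$, the best worst-case value of $\max_j|\hat\ell_j-\ell_j|$ is as follows. The parameters $c$ and $\tau$ may be chosen with full knowledge of the label.*

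| Recalibration | Estimate $\hat\ell_j$ | Worst-case error |
|---|---|---|
| Offset | $s_j+c$ | $\gamma D/2+O(\sqrt D)$ |
| Best link $g$ shared by all labels, and offset | $g(s_j)+c$ | $\gamma D/4+O(\sqrt D)$ |
| Per-label Platt scaling | $\tau s_j+c$ | $\gamma D/8+O(\sqrt D)$ |

An odds ratio reported as $\Lambda$ can thus be as small as $\Lambda^{1-\gamma+o(1)}$ in truth. Large score ranges require unnormalized embeddings or a temperature. The next result gives an obstruction already at range $2$, which cosine scores can attain.

**Corollary 1.** *Let $0<\Delta\le1$ and $E=\inf_c\max_j|\sigma(s_j+c)-p_j|$. Every label has $E\le\Delta/4$. For every $\bar p\le1/2$, some label with base rate $\bar p$ and score range $2$ has $E\ge\Delta\bar p/(10e^3)$.*

The proof of LEVER's Theorem 2 assumes $E<\sqrt{S\log(\mathcal M_N/\delta)}/N$. Here $S\approx N\bar p$ is the number of positives among $N$ points, $\mathcal M_N$ is a covering number, and $\delta$ is the failure probability. On the label in Corollary 1, a perfectly trained teacher violates this assumption once $S$ exceeds a constant multiple of $\log(\mathcal M_N/\delta)/\Delta^2$.

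### 3.3 The Distortion Exponent

**Theorem 3.** *Let $\gamma_0(\Delta)=\frac2\pi\arctan\frac\Delta\pi$ and $L_\Delta=2\log(1+\sqrt{\sigma(\Delta)})$.*

*(a) For every $\Delta>0$,*
$$\gamma_0(\Delta)<\gamma(\Delta)\le\min\left\{\frac2\pi\arctan\Big(\frac2\pi\sinh\frac\Delta2\Big),\ 1-\frac{L_\Delta}{\Delta+2L_\Delta}\right\}.$$

*(b) As $\Delta\to0$, $\ \gamma(\Delta)-\gamma_0(\Delta)=\Theta(\Delta e^{-\pi^2/\Delta})$.*

*(c) As $\Delta\to\infty$, $\ \Delta(1-\gamma(\Delta))\to\log4$.*

For the margin $0.3$ listed for most of LEVER's teachers, part (a) gives $0.0606<\gamma<0.0609$. At $\Delta=1$ it gives $0.196<\gamma<0.204$. Since $1-\gamma_0\sim2/\Delta$, part (c) shows that the arctangent formula has the wrong leading constant for $1-\gamma$ at large margins.

### 3.4 Other Pairwise Losses

One could try to replace Eq. 1 by a loss that is only approximately calibrated. Within a broad class, an error sublinear in the score range already forces exact calibration.

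**Theorem 4.** *Let $\phi$ be convex and differentiable, with $K=-\phi'$ positive and bounded. Fix $\tau>0$. Let $\mathrm{err}(D)$ be the supremum of $\min_c\max_j|\ell_j-\tau s_j-c|$ over labels and $\phi$-optimal scores of range at most $D$. If*
$$K(-t)=e^{\tau t}K(t)\quad\text{for all }t,\tag{6}$$
*then $\mathrm{err}\equiv0$. Otherwise $\limsup_{D\to\infty}\mathrm{err}(D)/D>0$.*

The first implication is known (Uematsu & Lee, 2017; Menon & Williamson, 2016); the contribution is the second. As an example, $\phi_\Delta+e^\Delta\phi_{-\Delta}$ satisfies Eq. 6 with $\tau=1$, so adding one term to LEVER's loss restores calibration.

## 4 Extremal Labels

**Construction**: By Theorem 1, a label can be specified through its scores and weights. All lower bounds on $\gamma$ in Theorem 3 use equal weights on a long lattice of scores with spacing $h$.

**Choice of spacing**: As $h\to0$, the distortion rate tends to $\gamma_0$. For small margins, a lattice with $h\approx2\Delta$ exceeds this rate by order $\Delta e^{-\pi^2/\Delta}$, and no arrangement gains a larger order. For large margins, a spacing slightly below $\Delta$ is asymptotically worst. Adjacent interior levels then have a true odds ratio of about $4$, while the teacher reports $e^h$.

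## 5 Conclusions

This paper found the best calibration guarantee available to a fully optimized pairwise logistic teacher with a margin. The worst-case log-odds error grows linearly with the score range, and Platt scaling reduces it by exactly a factor of four to leading order. The exponent is determined by a variational formula and evaluated asymptotically at both ends. A closed form at a fixed margin remains open, as does the exact optimality of lattices. The results concern worst-case pointwise accuracy and do not contradict LEVER's empirical gains.

## A Theoretical Proofs

Throughout, $b=\Delta/2$, $\kappa(t)=1/(\cosh t-\mathrm ia)$ and $I_w(u,v)=\int_u^v\rho_w$. The subscript $w$ is dropped when it is clear.

### A.1 Proof of Theorem 1

Define
$$A(z)=\sum_mQ_m\sigma(\Delta+s_m-z),\qquad B(z)=\sum_jP_j\sigma(\Delta+z-s_j).$$
Eq. 2 reads $w_j=P_jA(s_j)=Q_jB(s_j)$.

**Factorization.** For real $t$, set $\alpha_m=-\mathrm ie^{t-s_m-b}$ and $\beta_j=-\mathrm ie^{s_j-t-b}$. Since $1/(1-\alpha_m\beta_j)=K(s_j-s_m)$,
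$$\frac1{(1+\alpha_m)(1+\beta_j)}=K(s_j-s_m)\Big(\frac1{1+\alpha_m}+\frac1{1+\beta_j}-1\Big).$$
Multiply by $P_jQ_m$, sum, and use both marginals in Eq. 2:
$$A\big(t+b-\tfrac{\mathrm i\pi}2\big)\,B\big(t-b+\tfrac{\mathrm i\pi}2\big)=\sum_jw_j\Big(\frac1{1+\alpha_j}+\frac1{1+\beta_j}-1\Big)=\sum_j\frac{w_j\cosh b}{a-\mathrm i\cosh(t-s_j)}.\tag{7}$$
The right side is $\mathrm i\cosh b\cdot\overline{\Phi(t)}$, whose argument is $\pi/2-\theta(t)$.

**Recovering the log-odds.** On the strip $0\le\operatorname{Im}z\le\pi/2$, every summand of $A$ and $B$ has positive real part. Using principal logarithms,
$$H(z)=\log B(z-b)-\log A(z+b)-z$$
is analytic there and has bounded imaginary part. This imaginary part is $0$ on the real line. By Eq. 7 and $A(\bar z)=\overline{A(z)}$, it equals $-\theta(t)$ at $t+\mathrm i\pi/2$. The Poisson formula for the strip gives
$$\operatorname{Im}H(x+\mathrm iy)=-\frac1\pi\int\frac{\sin2y}{\cosh2(x-t)+\cos2y}\,\theta(t)\,dt.$$
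Differentiating in $y$ at $0$ and using the Cauchy–Riemann equations gives $H'(x)=-\rho(x)$. Finally,
$$\log\frac{P_j}{Q_j}=\log\frac{B(s_j)}{A(s_j)}=s_j+H(s_j)+\log\frac{B(s_j)}{B(s_j-b)}-\log\frac{A(s_j)}{A(s_j+b)}.$$
The derivatives of $\log B$ and $-\log A$ lie in $[0,1]$, so each of the last two logarithms lies in $[0,b]$. This proves Eq. 5.

**Converse.** Sinkhorn's theorem states that a matrix with positive entries can be given any positive row and column sums with equal totals, by multiplying it on both sides by positive diagonal matrices. Apply it to $(K(s_j-s_m))$ with both marginals equal to $w$. The normalized diagonals are vectors $P,Q$ satisfying Eq. 2. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Put $U=\mathrm{sech}*w$, $V=\mathrm{sech}^2*w$ and $f=\log U$. For fixed $t$, let $\mathbb E$ average over $s$ with weights $\mathrm{sech}(t-s)\,dw(s)/U(t)$, and write $X=\mathrm{sech}(t-s)$. Then
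$$V/U=\mathbb EX,\qquad f'=-\mathbb E\tanh(t-s),\qquad U''/U=1-2\mathbb EX^2.$$
Consequently
$$|f'|\le1,\quad|f''|\le2,\quad(V/U)^2\le1-f'^2,\quad\tan\theta=a\frac{\mathbb E[X/(1+a^2X^2)]}{\mathbb E[1/(1+a^2X^2)]}\le a\frac VU.\tag{8}$$
The last step holds because $X$ has nonpositive covariance with any decreasing function of $X$.

**Lemma 1.** *With constants depending only on $\Delta$:*

1. *If a finite $w$ is supported in $(-\infty,u]$, then $I_w(u,\infty)=O(1)$.*
2. *For each $D>0$, some finite $w$ supported in $[0,D]$ has $I_w(0,D)\ge\gamma D-O(1)$.*
3. *Every finite $w$ satisfies $0\le I_w(u,u+D)\le\gamma D+O(1+\sqrt D)$.*

*Proof.* The function $\rho$ is the convolution of the bounded function $\frac2\pi\theta$ with the probability density $\frac12\mathrm{sech}^2$, which has a finite first moment. Hence $I(u,v)=\frac2\pi\int_u^v\theta+O(1)$.

The argument of a sum in the first quadrant is at most the largest argument of its terms, and $\arg\kappa(x)\le a\,\mathrm{sech}\,x$. This proves claim 1. It also shows that the restriction $w^\circ$ of $w$ to $[0,D]$ satisfies
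$$\theta_w(t)\le\theta_{w^\circ}(t)+a\,\mathrm{sech}\,t+a\,\mathrm{sech}(D-t),\qquad0\le t\le D.$$
If the restriction is empty, take $w^\circ$ to be any atom in $[0,D]$. Thus restriction lowers $\int_0^D\theta$ by at most $O(1)$.

For claim 2, choose a periodic $w$ with $\frac2\pi\langle\theta\rangle\ge\gamma-1/D$. Some translate has $\int_0^D\theta\ge D\langle\theta\rangle$. Restrict that translate to $[0,D]$.

For claim 3, we may assume that $u=0$, $D\ge1$, and $w$ is supported in $[0,D]$. Add to $w$ its reflection about $0$ and repeat with period $2D$, obtaining $w^*$. By evenness and Eq. 4, $\frac2\pi\int_0^D\theta_{w^*}\le\gamma D$. Summing $|\kappa(x)|\le2e^{-|x|}$ over the added atoms gives
$$|\Phi_{w^*}(t)-\Phi_w(t)|\le5\big(e^{-t}U(0)+e^{t-D}U(D)\big),\qquad0\le t\le D.$$
The added terms have nonnegative imaginary part, and $\operatorname{Re}\Phi_w\ge U/(1+a^2)$. Therefore
$$\theta_w-\theta_{w^*}\le\tan\theta_w\,\frac{|\Phi_{w^*}-\Phi_w|}{\operatorname{Re}\Phi_w}\le O(1)\,\frac VU\cdot\frac{e^{-t}U(0)+e^{t-D}U(D)}{U(t)}.$$
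Let $g(t)=t+f(t)-f(0)$. Eq. 8 gives $V/U\le\sqrt{2g'}$. The term containing $U(0)$ thus integrates to at most a constant times
$$\int_0^De^{-g}\sqrt{2g'}\le\Big(D\int_0^D2g'e^{-2g}\Big)^{1/2}\le\sqrt D.$$
The other term is symmetric. ∎

**Proof of Theorem 2.** By dominated convergence, adding atoms of sufficiently small weight changes $I_w$ on a bounded interval by arbitrarily little. We may therefore include any finite set of points among the scores of an example.

The inequalities in (a) follow from Eq. 5 and Lemma 1(3). For the two labels, take the measure in Lemma 1(2) and a single atom at $0$. Add small atoms to give them the same support, including $0$ and $D$. Then apply Theorem 1 and Lemma 1(1).

The first of these labels gives the lower bound for offsets. For a shared link, both labels receive the same predicted gap $g(D)-g(0)$, while their true gaps differ by at least $\gamma D-O(1)$. One of the four endpoint errors is therefore at least $\gamma D/4-O(1)$.

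For Platt scaling, use Lemma 1(2) on $[0,D/2]$ and include the scores $0,D/2,D$. The second difference of their log-odds is
$$I(0,D/2)-I(D/2,D)+O(1)\ge\gamma D/2-O(1).$$
An affine function has second difference zero, so one of its three errors is at least $\gamma D/8-O(1)$.

For the upper bounds, the error after the best offset is half the oscillation of the residual. By Lemma 1(3), $I(0,t)$ has oscillation at most $\gamma D+O(\sqrt D)$ on $[0,D]$. For the link $g(t)=(1-\gamma/2)t$, the residual $I(0,t)-\gamma t/2$ has oscillation at most $\gamma D/2+O(\sqrt D)$. Finally take $\tau=1-I(0,D)/D$. Over an interval $[u,v]$ of length $xD$, the increment of $I(0,t)-tI(0,D)/D$ is
$$(1-x)I(u,v)-x\big(I(0,u)+I(v,D)\big).$$
Both terms lie between $0$ and $\gamma x(1-x)D+O(\sqrt D)$. The oscillation is thus at most $\gamma D/4+O(\sqrt D)$. ∎

**Proof of Corollary 1.** We have $\rho\le\frac2\pi\arctan a\le r:=\Delta/\pi$. The function $t+c-I(0,t)$ in Eq. 5 therefore has slope in $[1-r,1]$. Let $t_0$ be its zero and use the offset $-t_0$. Since $\sigma'\le1/4$ and $y\sigma'(y)\le1/4$,
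$$E\le\frac\Delta8+\sup_{y>0}\big[\sigma(y)-\sigma((1-r)y)\big]\le\frac\Delta8+\frac r{4(1-r)}\le\frac\Delta4.$$

For the lower bound, take two points of equal mass with base rate $\bar p$ and log-odds gap
$$\log\frac{K(-2)}{K(2)}=2-\int_{1-b}^{1+b}\tanh x\,dx\in[1,\,2-2\Delta/5].$$
By Eq. 2, their optimal score gap is $2$. Any offset misses one log-odds by at least $\Delta/5$. Both log-odds lie within $2$ of $\log(\bar p/(1-\bar p))$, and $\log\sigma'$ is $1$-Lipschitz. Hence $\sigma'\ge e^{-3}\bar p/2$ within distance $1$ of either, which proves the bound. ∎

### A.3 Proof of Theorem 3

**Step 1: the first upper bound.** Let $\mathcal A$ average translates over $[-b,b]$, and let $\mathcal C$ average the two translates by $\pm b$. The addition formulas give
$$\kappa\cosh b=\mathcal C\,\mathrm{sech}+\mathrm ib\,\mathcal A\,\mathrm{sech}^2.\tag{9}$$
Define an operator $\mathcal L$, with Fourier multiplier $\lambda$, by
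$$\mathcal Lu(t)=\int_0^\infty\frac{2u(t)-u(t+r)-u(t-r)}{2\sinh^2r}\,dr,\qquad\lambda(\omega)=\int_0^\infty\frac{1-\cos\omega r}{\sinh^2r}\,dr.$$
Direct integration gives
$$\mathcal L\,\mathrm{sech}\,t=\mathrm{sech}\,t\int_0^\infty\Big(\frac{\cosh r}{\cosh^2t+\sinh^2r}-\frac1{1+\cosh r}\Big)dr=\frac\pi2\,\mathrm{sech}^2t-\mathrm{sech}\,t.$$
For periodic $w$, it follows that $Z:=\frac\pi2V/U=1+\mathcal LU/U$.

Write $d_r(t)=f(t+r)-f(t)$ and $f(t)=\sum_\omega f_\omega e^{\mathrm i\omega t}$. Since $\langle e^{d_{-r}}\rangle=\langle e^{-d_r}\rangle$,
$$\langle Z\rangle-1=-\int_0^\infty\frac{\langle\cosh d_r\rangle-1}{\sinh^2r}\,dr\le-\int_0^\infty\frac{\langle d_r^2\rangle}{2\sinh^2r}\,dr=-\sum_\omega\lambda(\omega)|f_\omega|^2.\tag{10}$$
In particular $\langle V/U\rangle\le2/\pi$. Eq. 8 and Jensen's inequality give $\langle\theta\rangle\le\arctan(2a/\pi)$, which is the first upper bound in (a).

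**Step 2: the upper bound for small margins.** Let $\Delta\le1$. All constants in this step are absolute, and in particular independent of the period. By Eq. 9 and the self-adjointness of $\mathcal A$,
$$\langle\tan\theta\rangle=\frac\Delta\pi\langle Z\Gamma\rangle,\qquad\Gamma=U\,\mathcal A\Big(\frac1{\mathcal CU}\Big)=\frac1{2b}\int_{-b}^b\frac{2\,dr}{e^{d_{r+b}}+e^{d_{r-b}}}.$$
We have $|d_r|\le|r|$ and $\langle d_r^2\rangle\le r^2\langle f'^2\rangle$. Taylor expansion gives
$$Z=1+\mathcal Lf+R_1,\qquad\Gamma=1+(f-\mathcal{AC}f)+R_2,$$
$$\langle|R_1|\rangle=O(\langle f'^2\rangle),\qquad\langle|R_2|\rangle=O(\Delta^2\langle f'^2\rangle).$$
For $R_1$ this uses $|e^{d_r}-1-d_r|\le d_r^2e^{|r|}$ and $\int_0^\infty r^2e^r/\sinh^2r\,dr<\infty$.

The operator $\mathcal{AC}$ averages over $[-\Delta,\Delta]$. Thus $f-\mathcal{AC}f$ has mean zero, and is uniformly $O(\Delta^2)$ by Eq. 8. Also $0\le Z\le\pi/2$. Hence
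$$\langle Z\Gamma\rangle=\langle Z\rangle+\langle\mathcal Lf\cdot(f-\mathcal{AC}f)\rangle+O(\Delta^2\langle f'^2\rangle).$$
Eq. 10 and Parseval's identity now give, for an absolute constant $C$,
$$\langle Z\Gamma\rangle-1\le\sum_\omega T(\omega)|f_\omega|^2,\qquad T(\omega)=-\lambda(\omega)\frac{\sin\Delta\omega}{\Delta\omega}+C\Delta^2\omega^2.\tag{11}$$

Integrating over $r\le1/(1+|\omega|)$ shows that $\lambda(\omega)\ge c_0\omega^2/(1+|\omega|)$ for some $c_0>0$. Using $\sinh r\ge r$ shows that $\lambda(\omega)\le\pi|\omega|/2$. Put $\eta=|\omega|-\pi/\Delta$. Since $\sin y/y\ge1-y/\pi$ on $[0,\pi]$, for $\eta\le0$ we obtain
$$T(\omega)\le\Delta^2\omega^2\Big(C-\frac{c_0|\eta|}{\pi(1+\pi)}\Big).$$
So $T(\omega)\le0$ whenever $\eta\le-C_1$, for an absolute constant $C_1$. For $\eta>-C_1$, the bound $|\sin\Delta\omega|\le\Delta|\eta|$ gives $T(\omega)=O(1+\eta^2)$. For small $\Delta$ and every $\omega$, therefore,
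$$T(\omega)\le O(e^{-\pi^2/\Delta})\sinh^2(\pi\omega/2).\tag{12}$$

The function $U$ is analytic with positive real part on $|\operatorname{Im}z|<\pi/2$, so $|\operatorname{Im}f|<\pi/2$ there. Apply Parseval's identity to $\operatorname{Im}f(t+\mathrm iy)$ and let $y\uparrow\pi/2$. This gives
$$\sum_\omega|f_\omega|^2\sinh^2(\pi\omega/2)\le\pi^2/4.$$
Together with Eqs. 11 and 12, it yields $\langle\tan\theta\rangle\le\frac\Delta\pi(1+O(e^{-\pi^2/\Delta}))$. Jensen's inequality proves the upper bound in (b).

**Step 3: lattices exceed the arctangent formula.** The Fourier transforms of $\mathrm{sech}$ and $\mathrm{sech}^2$ are $\pi/\cosh(\pi\omega/2)$ and $\pi\omega/\sinh(\pi\omega/2)$. By Eq. 9, $\hat\kappa(0)=(\pi+\mathrm i\Delta)/\cosh b$ and
$$\chi(\omega):=\frac{\hat\kappa(\omega)}{\hat\kappa(0)}=\frac1{1+\mathrm i\Delta/\pi}\Big(\frac{\cos b\omega}{\cosh(\pi\omega/2)}+\mathrm i\frac{\sin b\omega}{\sinh(\pi\omega/2)}\Big).$$
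Take unit atoms on $h\mathbb Z$. Set $\omega=2\pi/h$, $q=e^{-\pi\omega/2}$ and $\theta_0=\arctan(\Delta/\pi)$. Poisson summation gives
$$\Phi(t)=\frac{\hat\kappa(0)}h(1+u(t)),\qquad u(t)=2\sum_{n\ge1}\chi(n\omega)\cos n\omega t.$$
Uniformly in $\Delta$ as $q\to0$, we have $u=O(q)$ and $\chi(\omega)=2qe^{\mathrm ib\omega}/(1+\mathrm i\Delta/\pi)+O(q^3)$. Since $\langle u\rangle=0$, it follows that $\langle\log(1+u)\rangle=-\chi(\omega)^2+O(q^3)$. Taking imaginary parts,
$$\langle\theta\rangle=\theta_0-\frac{4q^2\sin(\Delta\omega-2\theta_0)}{1+\Delta^2/\pi^2}+O(q^3).$$

For fixed $\Delta>0$, choose a large $\omega$ at which the sine equals $-1$. This proves the strict inequality in (a). For $\Delta\to0$, choose $\Delta\omega=\pi+2\theta_0+\Delta$. The sine then equals $-\sin\Delta$, and $q^2=\Theta(e^{-\pi^2/\Delta})$. This proves the lower bound in (b).

**Step 4: the second upper bound.** For any label, define
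$$F(t)=\sum_jP_j\min(1,e^{t-s_j}),\qquad G(t)=\sum_jQ_j\min(1,e^{s_j-t}).$$
For $t$ different from all scores, put $x=F'/F$ and $y=-G'/G$, both in $[0,1]$. Then
$$P_-:=\sum_{s_j<t}P_j=(1-x)F(t),\qquad Q_+:=\sum_{s_j>t}Q_j=(1-y)G(t).$$
Summing Eq. 2 over the scores above $t$ gives
$$\sum_{s_j>t>s_m}M_{jm}=\sum_{s_j<t<s_m}M_{jm}\ge\sigma(\Delta)P_-Q_+.$$
In the sum on the left, $K(s_j-s_m)\le\min(1,e^{t+\Delta-s_j})\min(1,e^{s_m-t+\Delta})$. Therefore
$$(F(t+\Delta)-P_-)(G(t-\Delta)-Q_+)\ge\sigma(\Delta)P_-Q_+.$$
By Cauchy–Schwarz, $F(t+\Delta)G(t-\Delta)\ge e^{L_\Delta}P_-Q_+$. We deduce that
$$\log\frac{F(t+\Delta)G(t-\Delta)}{F(t)G(t)}\ge L_\Delta\big(1-2(x+y)\big).\tag{13}$$
Indeed, the left side is nonnegative, which suffices when $x+y\ge1/2$. Otherwise it is at least $L_\Delta+\log(1-x-y)$, and Eq. 13 follows from concavity and $L_\Delta\ge\log2$.

Integrate Eq. 13 over $[s_m,s_j]$, where $s_j-s_m=D$, and put $J=\int_{s_m}^{s_j}(x+y)$. The left side integrates to $\Delta J+O(\Delta^2)$. Hence
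$$(\Delta+2L_\Delta)J\ge L_\Delta D-O(\Delta^2).$$
The ratios $B/F$ and $A/G$ lie in $[1/2,e^\Delta]$, so $\ell_j-\ell_m=J+O(1+\Delta)$. Apply this to the first label in Theorem 2(a) and let $D\to\infty$. We obtain $1-\gamma\ge L_\Delta/(\Delta+2L_\Delta)$, which completes (a). Since $L_\Delta\to\log4$, it also gives $\liminf\Delta(1-\gamma)\ge\log4$.

**Step 5: lattices at large margins.** Fix $0<\epsilon\le1/4$ and take unit atoms on $h\mathbb Z$ with $h=(1-\epsilon)\Delta$. Then
$$\frac\pi2-\theta(t)=\arg\sum_{n\in\mathbb Z}\frac1{1-\mathrm i\cosh(t-nh)/a}.$$
For $t\in[h/2,h]$, put $\zeta=e^{t-\Delta/2}$. Uniformly in $t$, the term $n=0$ is $1/(1-\mathrm i\zeta)+O(e^{-h})$, and the term $n=1$ is $1+O(e^{-\epsilon\Delta/2})$. All other terms together are $O(e^{\Delta/2-h})$. The two main terms sum to a number with real part at least $1$, so
$$\frac\pi2-\theta(t)=\arctan\zeta-\arctan(\zeta/2)+O(e^{-\epsilon\Delta/2}).$$
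The difference of arctangents is nonnegative, and its integral over $t\in\mathbb R$ is $\frac\pi2\log2$. Since $\theta$ is even and $h$-periodic,
$$1-\gamma\le\frac4{\pi h}\int_{h/2}^h\Big(\frac\pi2-\theta\Big)\le\frac{\log4+o(1)}{(1-\epsilon)\Delta}.$$
Letting $\Delta\to\infty$ and then $\epsilon\to0$ proves (c). ∎

### A.4 Proof of Theorem 4

Eq. 2 characterizes optimal scores for this loss as well. For fixed $s$ and $Q$, it says that $P$ is stationary for the irreducible Markov chain with rate $Q_mK(s_j-s_m)$ from $j$ to $m$. It thus has a positive solution $P$, unique up to scale. Under Eq. 6, $P_j\propto Q_je^{\tau s_j}$ satisfies detailed balance, so $\mathrm{err}\equiv0$.

Conversely, suppose that $\mathrm{err}(D)=o(D)$. We show that $\nu(t)=e^{\tau t/2}K(t)$ is even, which is Eq. 6. Two-point labels give $\log(K(-t)/K(t))=\tau t+o(t)$ as $t\to\infty$. Since $K$ is bounded, this implies $\nu(t)=O(e^{-\tau|t|/4})$.

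**Claim.** For every $h>0$, the sum $v=\sum_{r\in\mathbb Z}r\,\nu(rh)$ is zero.

Take $s_j=jh$ for $|j|\le n$ and $Q_j\propto e^{-\tau s_j/2}$. Write the stationary vector as $P_j=u_je^{\tau s_j/2}$. Then $\log u_j=\ell_j-\tau s_j+\text{const}$, so $\max_ju_j/\min_ju_j=e^{o(n)}$. Also $M_{jm}\propto u_j\nu((j-m)h)$. For any sequence $\psi$, Eq. 2 gives
$$\sum_ju_jW_j=0,\qquad W_j=\sum_m\nu((j-m)h)(\psi_j-\psi_m).\tag{14}$$
Choose $\psi_j=\int_0^je^{-\epsilon|x|}dx$, so that
$$\big|e^{\epsilon|j|}(\psi_j-\psi_m)-(j-m)\big|\le|j-m|\big(e^{\epsilon|j-m|}-1\big).$$
Suppose $v\ne0$. By the exponential decay of $\nu$, we can choose $\epsilon>0$ and an integer $n_0$, both independent of $n$, such that
$$|e^{\epsilon|j|}W_j-v|\le|v|/2\qquad\text{for }|j|\le n-n_0.$$
These $W_j$ all have the sign of $v$. The remaining $2n_0$ values are $O(e^{-\epsilon n})$. Eq. 14 then forces $u_0=O(e^{-\epsilon n})\max_ju_j$, a contradiction. This proves the claim.

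Set $\xi(t)=t(\nu(t)-\nu(-t))$. The claim says that $\sum_{r\ge1}\xi(rh)=0$ for every $h>0$. Let $\mathfrak m$ be the Möbius function. Exponential decay justifies the rearrangement
$$0=\sum_{d\ge1}\mathfrak m(d)\sum_{r\ge1}\xi(rdh)=\sum_{n\ge1}\xi(nh)\sum_{d\mid n}\mathfrak m(d)=\xi(h).$$
Hence $\nu$ is even. ∎
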